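# An Optimal-Rate Proximal Point Method for Inexact Resolvents with a Small Constant Fraction of Arbitrary Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated proximal point methods attain an $\mathcal O(1/k)$ residual when every resolvent is evaluated accurately enough. We show that accuracy is needed only on most evaluations. Consider a solvable maximally monotone inclusion in a Hilbert space, with known tolerances $cj^{-p}$. For every $p>1$, we give a constant $\beta>0$ and a deterministic method whose output after $k$ evaluations has residual $\mathcal O(1/k)$, provided that at most $\beta k$ evaluations violate their tolerance. The violations may be unbounded, unmarked, and chosen by an adaptive adversary. For $0<p\le1$, we obtain $\mathcal O(k^{\tau-p})$ for each $\tau>0$, with $\beta$ depending on $\tau$. In high dimension, no deterministic method improves on $k^{-\min\{p,1\}}$ or tolerates violations in half of its evaluations. Our fraction $\beta$ is small, and we do not determine its best value.

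## 1 Introduction

Let $A$ be a maximally monotone operator on a real Hilbert space $\mathcal H$. We study the problem
$$0\in A(w) \tag{1}$$
when $A$ is accessed through its resolvent $J_A=(I+A)^{-1}$. Progress is measured by the residual $R:=I-J_A$. The proximal point method (Rockafellar, 1976b) reduces $\|R\|$ at the rate $\mathcal O(k^{-1/2})$. Anchoring in the manner of Halpern (1967) gives $\mathcal O(1/k)$ (Kim, 2021; Lieder, 2021), which is optimal (Park & Ryu, 2022).

In an implementation, the $j$th call returns the resolvent with an error $e_j$. The usual requirement is
$$\|e_j\|\le cj^{-p}. \tag{2}$$
Our starting point is Anonymous (2026), who shows that the Halpern-accelerated method with relaxation in $(0,2)$ keeps its rate exactly when $p\ge3/2$; see also Yang et al. (2026). Other methods need less. The error bound of Lee (2026, Theorem 2) for dual Halpern iteration gives $\mathcal O(1/k)$ for all $p>1$ at a prescribed horizon.

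These guarantees concern runs in which (2) holds at every call, and a single unbounded error voids them. Yet (2) involves the unknown exact resolvent, and an inner solver can miss its tolerance without reporting it. If $B$ calls may fail, one can repeat each query $2B+1$ times and vote. This yields $\mathcal O((B+1)/k)$, which does not tend to zero when $B$ is proportional to $k$.

Search with a bounded number of false answers is a classical subject (Rivest et al., 1980). In optimization, Gösgens & Van Parys (2025) study subgradient methods with adversarial errors, and Scheinberg & Xie (2025) and Zhang et al. (2026) study minimization with oracles that fail at random. Diakonikolas (2026) gives high-probability bounds for stochastic fixed-point equations. We know of no published method for (1) that keeps the accelerated rate under both inexactness and a linear number of adversarial failures.

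We give such a method. With $D$ the initial distance to a solution, Theorem 3.8 states the following for each $\tau\in(0,1/4]$:

> If at most $\beta(\tau)k$ of the first $k$ calls violate (2), then the output has residual $\mathcal O(D/k+ck^{\tau-p})$.

The method is deterministic. It is given $c$, $p$ and $\tau$, but not $D$, $k$, or the positions of the violations. It also applies to forward evaluations of Lipschitz monotone operators (Theorem 3.7).

**Table 1.** Residual after $k$ resolvent calls.

| Reference | Exponent in (2) | Arbitrary errors allowed | Residual |
|---|---|---|---|
| Yang et al. (2026) | $p>3/2$ | none | $\mathcal O(1/k)$ |
| Anonymous (2026) | $p\ge3/2$ | none | $\mathcal O(1/k)$ |
| Lee (2026) | $p>1$ | none | $\mathcal O(1/k)$ |
| Lee (2026) with voting | $p>1$ | $B$ | $\mathcal O((B+1)/k)$ |
| **This paper** | $p>1$ | $\beta(p)\,k$ | $\Theta(1/k)$ |
| **This paper** | $0<p\le1$ | $\beta(\tau)\,k$ | $\mathcal O(k^{\tau-p})$, $\Omega(k^{-p})$ |

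The method takes short proximal steps and checks, at every time scale, that its trajectory is nearly straight. On such a trajectory, a run of false steps followed by one correct step is itself an approximate proximal step. Failures therefore need not be located. When a check fails, the offending stretch is replaced by one long proximal step, computed recursively. The main estimate shows that a false run of length $r$ causes long steps of total length $\mathcal O(r)$, *summed over all scales*. Losing even a constant factor at each scale would change the exponent of the rate.

Several ingredients are borrowed. Nested regularization appears in Allen-Zhu (2018) and Chen & Luo (2024), and relative proximal errors in Solodov & Svaiter (1999). The vote is that of Nemirovski & Yudin (1983). Treating each burst of faults at its own scale is an idea from reliable computation (Gács, 1986).

Section 2 collects two estimates for proximal steps. Section 3 presents the method and its rate, Section 4 the lower bounds, and Section 5 three applications. All proofs are in Appendix A.

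**Notation.** The letter $C$ denotes absolute constants that may change between lines. A subscript, as in $C_K$, indicates further dependence. We count oracle calls, not arithmetic operations.

## 2 Preliminaries

We work with the more general inclusion $0\in F(w)+G(w)$.

**Assumption 1.** *The map $F:\mathcal H\to\mathcal H$ is monotone and $1$-Lipschitz. The operator $G$ is maximally monotone, and its resolvents are available exactly. There is a zero $w^*$ of $F+G$ with $\|w^0-w^*\|\le D$.*

Problem (1) is the case $F=R$, $G=0$. A *call* at $x$ returns a vector $f$. Given $\delta\ge0$, the call is a *fault* if $\|f-F(x)\|>\delta$.

A *vote of size $\lambda$* makes $2\lambda+1$ calls at one point $x$. It selects an answer lying within $2\delta$ of at least $\lambda+1$ answers, or any answer if none qualifies. With at most $\lambda$ faults, every nonfaulty answer qualifies, and every qualifying answer is within $2\delta$ of a nonfaulty one. The result is then within $3\delta$ of $F(x)$.

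A *state* $u$ consists of a point $x_u$, a vector $n_u\in G(x_u)$, and a reported *value* $g_u$. Its true value is $\bar g_u:=F(x_u)+n_u$. The state is *sound* if $\|g_u-\bar g_u\|\le3\delta$. Adding a term $(\cdot-w)/\lambda$ to $G$ shifts $n_u$, $g_u$ and $\bar g_u$ by the same known vector. We transfer states between such problems in this way, which preserves soundness.

**Lemma 2.1.** *Let $(y,\xi)$ and $(z,\zeta)$ lie in the graph of $F+G$, and let $s>0$. Then*
$$\|\zeta\|^2\le\|\xi\|^2-\tfrac12\|\xi-\zeta\|^2+2\|z+s\zeta-y\|^2/s^2.$$

The next lemma shows that proximal errors affect the squared norm only to second order when the trajectory ends in a nearly straight piece.

**Lemma 2.2.** *Let $F+G$ be $\mu$-strongly monotone, $\mu\ge0$, and let $(z_i,\zeta_i)_{i=0}^n$ lie in its graph. For $r_1,\dots,r_n>0$ and $0\le l<n$, put*
$$E=\sum_{i=1}^n\|z_i+r_i\zeta_i-z_{i-1}\|,\qquad t=\sum_{i\le l}r_i,\qquad s=\sum_{i>l}r_i.$$
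*If $\|\zeta_i-\zeta_n\|\le\omega$ for all $i>l$, then*
$$\|\zeta_n\|^2\le\frac{\|\zeta_0\|^2}{(1+\mu t)^2}+2\Big(\omega+\frac Es\Big)^2.$$

## 3 Residual rate analysis

### 3.1 The method

Fix $\tau\in(0,1/4]$ and put $\gamma=\tau/2$. We choose constants in the following order:

- a large integer $K$;
- $\kappa\le K^{-5}$;
- $\eta\le\kappa/(480K)$ with $\eta^\tau\le\kappa^2/6$;
- $\kappa_0\le\kappa\eta$, and then $\beta_0\le1/2$;
- an integer $\lambda_*$ with $\lambda_*^\gamma\ge6/\kappa_0^2$, and then a large integer $n_*$;
- $c_*\le\kappa_0^2/4$.

All are positive. The proofs add requirements on each constant in terms of $\gamma$ and the earlier ones, so all depend only on $\tau$. Put $\ell_j=K^j$ for $j\in\mathbb Z$, and define the metric
$$d(g,g')=\max\Big\{\|g-g'\|,\ \big|\|g\|^2-\|g'\|^2\big|^{1/2}\Big\}.$$
The method consists of two mutually recursive procedures.

**Procedure $\mathrm{Solve}(G,w,M,\varepsilon)$.** Write $G_\lambda=G+(\cdot-w)/\lambda$. A state of $F+G$ with point $x$ and value $g$ *passes $T(\lambda,\varepsilon)$* if
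$$\|g+(x-w)/\lambda\|\le\|x-w\|/(2\lambda)+\varepsilon.$$
Let $\Lambda$ be the first of $\lambda_*,2\lambda_*,4\lambda_*,\dots$ with $\Lambda\ge2M$. A *round* runs the following stage for $\lambda=\lambda_*,2\lambda_*,\dots,\Lambda$.

1. If $\lambda=\lambda_*$, start from $y_0=w$ and take $n_*$ iterations $y_{i+1}=J_{G_\lambda/\lambda}(y_i-f_i/\lambda)$, where $f_i$ is the answer at $y_i$. The last resolvent supplies a point and an element of $G$ there. If $\lambda>\lambda_*$, apply $\mathrm{Halve}(G_\lambda,\lambda,\cdot)$ to the current state until it passes $T(\lambda,\varepsilon/2)$, but at most five times.
2. Reset the value of the state using a vote of size $\lambda$.
3. If the state does not pass $T(\lambda,\varepsilon)$, the round fails and a new round begins.

The procedure returns the state that completes stage $\Lambda$. Sound or not, this state satisfies
$$\|g\|\le\|x-w\|/M+\varepsilon. \tag{3}$$

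**Procedure $\mathrm{Halve}(G,\lambda,u_0)$.** Here $G$ is $(1/\lambda)$-strongly monotone. Let $g_0$ be the value of $u_0$, and let $m\ge1$ be the largest integer with $\ell_m\le\eta\lambda$. Set
$$\sigma=\|g_0\|,\qquad \alpha(r)=3\sigma(r/\ell_m)^\gamma,\qquad a_j=\alpha(\ell_j).$$

Let $\kappa(1)=\kappa_0$, and let $\kappa(r)=\kappa$ for $r>1$. A *step of length $r$* from a state $u$ is the call
$$\mathrm{Solve}\big(G+(\cdot-x_u)/r,\ \ x_u-rg_u,\ \ 2r/\kappa(r),\ \ \kappa(r)\alpha(r)/2\big).$$
Regard its result as a state $v$ of $F+G$, and put $e=x_v+rg_v-x_u$. Since $x_v-(x_u-rg_u)=e-r(g_v-g_u)$, inequality (3) gives
$$\|x_v+rg_v-x_u\|\le\kappa(r)\,r\,\big(\|g_v-g_u\|+\alpha(r)\big). \tag{4}$$

Blocks and attempts are defined by induction on their level.

- A *block of level $-1$* is a step of length $1$. Its duration is $1$.
- An *attempt of level $j$* from $u$, with a given horizon, runs consecutive blocks of level $j-1$. After each block it tests whether the current value $g$ satisfies $d(g,g_u)\le a_j$. If not, the attempt fails. Otherwise it succeeds once the durations add up to at least the horizon.
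- A *block of level $j$* from $u$, for $0\le j<m$, makes an attempt of level $j$ with horizon $\ell_j$. On success, the block has the attempt's end state and duration. On failure, it instead takes one step of length $\ell_{j+1}$ from $u$ and has duration $\ell_{j+1}$. This step is a *repair of level $j$*.

Halve makes one *top attempt* from $u_0$, of level $m$ and horizon $8\lambda$. On failure it returns $u_0$. On success it takes a *final step* of length $\ell_m$ and returns the result.

### 3.2 The cost of repairs

Fix one terminating execution of Halve with
$$\delta\le\kappa_0^2\,\sigma\lambda^{-\tau}. \tag{5}$$
We consider only the steps of this execution, not those inside its recursive calls. They form a tree rooted at $u_0$. We use the following terms.

- A *chain* is a sequence of consecutive steps in this tree. Its length is the sum of their lengths.
- The *path* of an attempt is the chain from its initial state to the end of its last block. For level $j<m$, its length is less than $2\ell_j$.
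- The paths of the top attempt and of failed attempts are *maximal*. Every step other than the final one lies on exactly one maximal path.
- A nonfinal step of length $\ell_j$ is first tested by an attempt of level $j$. It is *rejected* if it fails that test, in which case it ends a maximal path and has no successor. We also count the final step as rejected.
- A step is *sound* if its end state is sound. A *link* is the part of a chain between two consecutive sound states $u,v$. If its length is $r$, its *error* is $\|x_v+r\bar g_v-x_u\|$.

**Lemma 3.1.** *The end value of any nonrejected step taken during an attempt of level $l$ is within $d$-distance $2a_l$ of that attempt's initial value. If a chain of nonrejected steps joins $u$ to $v$ and has length $r$, then*
$$d(g_u,g_v)\le\omega(r):=8K^\gamma\alpha(r).$$

**Lemma 3.2.** *Let $0\le j\le m$ and $b\ge a_j$. Consider a chain between sound states $u,q$ with no rejected step, except possibly a last step of length $\ell_j$. Suppose that its link errors sum to at most $b\ell_{j-3}$ and that $\|g_q\|\le7\sigma+b$. Then*
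$$\|g_q\|^2\le\|g_u\|^2+CK^{-2\gamma}b^2.$$

Call a repair of level $j$, from $v$ to $v'$, *regular* if three conditions hold:

- it is sound and not rejected;
- its maximal path contains a sound state at most $\kappa\ell_j$ before $v$, possibly $v$ itself;
- the unsound steps on the path of the attempt it replaces have total length at most $\kappa\ell_j$.

**Lemma 3.3.** *For a regular repair of level $j$, let $u$ be the last sound state at or before $v$. Then*
$$\|g_{v'}\|^2\le\|g_u\|^2-a_j^2/40.$$

Balancing these two lemmas gives the main estimate. Let $X$ be the total length of all repairs, and $Z$ the total length of all unsound steps.

**Proposition 3.4.** *There is a constant $C'$, depending only on $\tau$, such that $X\le K\ell_m+C'Z$.*

**Proposition 3.5.** *If $u_0$ is sound and $Z\le\beta_0\lambda$, then Halve returns a sound state whose value has norm at most $\sigma/2$.*

### 3.3 Residual rate

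**Proposition 3.6.** *Let $M\ge1$ and $\delta\le c_*\varepsilon M^{-\tau}$, and suppose that there are finitely many faults. Then Solve terminates, and its output is sound unless its last vote contains more than $2M$ faults. It makes at most $C_1M+C_2B$ calls, where $B$ counts the faults outside its last vote and $C_1,C_2$ depend only on $\tau$.*

**Theorem 3.7.** *Suppose that Assumption 1 holds, and let $\tau\in(0,1/4]$. There are a constant $C_\tau$ and a deterministic method, given $w^0$, $\delta\ge0$ and $M\ge1$, with the following property. If at most $M$ calls are faults, it stops within $C_\tau M$ calls and returns $x$ and $n\in G(x)$ such that*
$$\|F(x)+n\|\le\frac{12D}{M}+C_\tau M^\tau\delta,\qquad \|x-w^0\|\le4D+C_\tau M^{1+\tau}\delta.$$

**Theorem 3.8.** *For every $\tau\in(0,1/4]$ there are $\beta>0$ and a deterministic method for (1), given $w^0$, $c\ge0$ and $p>0$, with the following property. Let $A$ have a zero within distance $D$ of $w^0$. For every $k\ge1$ such that at most $\beta k$ of the first $k$ calls violate (2), the output $\widehat w^k$ after $k$ calls satisfies*
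$$\|R(\widehat w^k)\|\le C_{\tau,p}\Big(\frac Dk+c\,k^{\tau-p}\Big).$$
*For $p>1$, the choice $\tau=\min\{p-1,1/4\}$ gives $\|R(\widehat w^k)\|=\mathcal O((D+c)/k)$.*

## 4 Sharpness of the residual rate

The following bounds use standard constructions. Part (i) is a weaker form of the bound of Park & Ryu (2022), included for completeness.

**Proposition 4.1.** *Let $\dim\mathcal H\ge2k+2$, and let a deterministic method return $\widehat w$ after $k$ resolvent calls. Each of the following holds for some $A$ with a zero within distance $D$ of $w^0$ and some answers of the stated kind.*

1. *With exact answers, $\|R(\widehat w)\|\ge D/(2k+2)$.*
2. *With all answers satisfying (2), $\|R(\widehat w)\|\ge\min\{D,ck^{-p}\}$.*
3. *With all but $\lceil k/2\rceil$ answers exact, $\|R(\widehat w)\|\ge D$.*

For fixed $c,D>0$, Theorem 3.8 therefore has the optimal order in $k$ when $p>1$. For $p\le1$, it is within a factor $\mathcal O(k^\tau)$ of optimal. The condition $p>1$ for the accelerated rate cannot be relaxed to any $p<1$, and the number of tolerated violations is optimal up to a constant depending on $\tau$.

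## 5 Applications

### 5.1 Augmented Lagrangian method with failed subproblems

Consider $\min\{f_0(x):h(x)\le0,\ x\in\mathcal X\}$ in finite dimension, with finite convex functions and a closed convex set $\mathcal X$. Assume that a saddle point $(x^*,y^*)$ exists and that $f_0,h$ can be evaluated exactly. Put
$$L(x,y)=f_0(x)+\tfrac12\|[y+h(x)]_+\|^2-\tfrac12\|y\|^2.$$
Given $y$, an inner solver returns some $\widetilde x\in\mathcal X$.

**Corollary 5.1.** *Fix $p>1$ and $c\ge0$, and let $M$ be a positive integer. Suppose that all but at most $M$ inner solves satisfy*
$$L(\widetilde x,y)-\inf_{\mathcal X}L(\cdot,y)\le c^2M^{-2p}/2.$$
*Then $\mathcal O(M)$ inner solves produce $\widehat x\in\mathcal X$ with*
$$\|[h(\widehat x)]_+\|+|f_0(\widehat x)-f_0(x^*)|=\mathcal O(1/M).$$

**Comparison with existing results.** Anonymous (2026, Corollary 5.1) obtains this order with gaps $\mathcal O(k^{-3})$ at every solve. Here any gap exponent above $2$ suffices, and a small constant fraction of the solves may return arbitrary points of $\mathcal X$.

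### 5.2 Saddle-point problems with corrupted gradients

Let $\phi$ be convex–concave with an $L$-Lipschitz gradient on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, and put $V=(\nabla_1\phi,-\nabla_2\phi)$. Let $\mathcal C$ be a product of closed convex sets with exact projections. Assume that a saddle point over $\mathcal C$ lies within distance $D$ of $w^0$. Theorem 3.7 with $F=V/L$ and $G=N_{\mathcal C}$ gives the following.

**Corollary 5.2.** *If all but at most $M$ evaluations of $V$ have error at most $\delta$, then $C_\tau M$ evaluations produce $w\in\mathcal C$ with*
$$\operatorname{dist}\big(0,V(w)+N_{\mathcal C}(w)\big)\le12LD/M+C_\tau M^\tau\delta.$$

**Comparison with existing results.** The distributionally robust application of Anonymous (2026, Corollary 5.2) assumes a cocoercive gradient mapping and allows no faults. Corollary 5.2 instead assumes a Lipschitz gradient.

### 5.3 Randomized inner solvers

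**Corollary 5.3.** *In problem (1), suppose that each call has error at most $\delta$ with probability at least $\pi>1/2$, conditionally on the past. There is $\nu=\nu(\tau,\pi)>0$ such that $N$ calls give residual at most $C_{\tau,\pi}(D/N+N^\tau\delta)$ with probability at least $1-2e^{-\nu N}$.*

**Comparison with existing results.** A conditional mean-square error of at most $\delta^2/4$ suffices, by Markov's inequality. Anonymous (2026, Corollary 5.3) bounds the expected residual under a relative mean-square criterion. Under our absolute criterion, the failure probability is exponentially small, and no union-bound logarithm enters the number of calls.

## 6 Conclusion

For every tolerance exponent $p>1$, the optimal residual rate for monotone inclusions in Hilbert space survives a small constant fraction of arbitrary resolvent errors. Our constants are large and deteriorate as $p\downarrow1$, so the method is not proposed as a practical one. Two questions remain open here: whether the fraction can approach $1/2$, and whether the factor $k^\tau$ can be removed in the presence of faults, in particular at $p=1$.

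## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** Put $e=z+s\zeta-y$. Monotonicity gives $\langle\xi-\zeta,\zeta-e/s\rangle\ge0$. Hence
$$\|\xi\|^2-\|\zeta\|^2\ge\|\xi-\zeta\|^2-2\|\xi-\zeta\|\frac{\|e\|}s\ge\tfrac12\|\xi-\zeta\|^2-\frac{2\|e\|^2}{s^2}.\qquad\square$$

**Proof of Lemma 2.2.** The sum $F+G$ is maximally monotone. Define the exact trajectory by $(y_0,\xi_0)=(z_0,\zeta_0)$ and $y_i+r_i\xi_i=y_{i-1}$, with $\xi_i\in(F+G)(y_i)$. Strong monotonicity gives $\langle\xi_{i-1}-\xi_i,\xi_i\rangle\ge\mu r_i\|\xi_i\|^2$. Thus $(1+\mu r_i)\|\xi_i\|\le\|\xi_{i-1}\|$, and $\|\xi_l\|\le\|\zeta_0\|/(1+\mu t)$.

Put $e_i=z_i+r_i\zeta_i-z_{i-1}$. Resolvents are nonexpansive, so $\|y_l-z_l\|\le\sum_{i\le l}\|e_i\|$. Also,
$$z_n+s\zeta_n-z_l=\sum_{i>l}\big(e_i+r_i(\zeta_n-\zeta_i)\big).$$
Therefore $\|z_n+s\zeta_n-y_l\|\le E+s\omega$. Apply Lemma 2.1. $\square$

### A.2 Proofs for Subsection 3.2

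We take $K^\gamma\ge4$ throughout.

**Proof of Lemma 3.1.** A nonrejected step of length $\ell_j$ ends within $a_j$ of the initial value of its level-$j$ attempt. The initial state of an attempt of level $i<m$ either starts the enclosing attempt of level $i+1$ or has passed that attempt's test. The first claim follows from $\sum_{i\le l}a_i\le2a_l$.

If $r\ge\ell_m$, the first claim gives $d(g_u,g_v)\le4a_m\le\omega(r)$. Otherwise choose $l\le m$ with $\ell_{l-1}\le r<\ell_l$. Each step of the chain is taken during an attempt of level $l$. A chain can enter such an attempt only at its initial state. It can leave only at the end state of a successful attempt, whose path has length at least $\ell_l$. The chain therefore uses steps from at most two attempts of level $l$, and $d(g_u,g_v)\le8a_l\le\omega(r)$. $\square$

**Two auxiliary estimates.** By Lemma 3.1, every state other than the end of a rejected step has $\|g\|\le7\sigma$. Since $a_0\ge3\sigma\lambda^{-\gamma}$, condition (5) gives $3\delta\le\kappa_0a_0$ and $\delta\sigma\le\kappa_0^2a_0^2$. For $b\ge a_0$, a sound state with $\|g\|\le7\sigma+b$ thus satisfies
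$$\big|\|g\|^2-\|\bar g\|^2\big|\le3\delta(14\sigma+2b+3\delta)\le C\kappa_0b^2. \tag{6}$$

Next consider a chain between sound states, with step lengths $r_i$ and with unsound steps of total length $f$. Suppose that $b\ge\alpha(r_i)$ for all $i$ and that any two values on the chain differ by at most $b$ in norm. Then the sum $E$ of its link errors satisfies
$$E\le3b\Big(\sum_i\kappa(r_i)r_i+f\Big). \tag{7}$$
Indeed, the error vector of a link of length $r$ ending at $v$ equals
$$\sum_i(x_i+r_ig_i-x_{i-1})+\sum_ir_i(g_v-g_i)+r(\bar g_v-g_v),$$
where the sums run over the steps of that link. By (4), the first sum has norm at most $2b\sum\kappa(r_i)r_i$. Only unsound steps contribute to the second, each at most $br_i$. The last term has norm at most $\kappa_0br$.

**Proof of Lemma 3.2.** Put $h=\ell_{j-2}$, so that $\omega(h)=8K^{-\gamma}a_j$. A chain shorter than $h$ has no rejected step, and Lemma 3.1 gives the claim.

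Otherwise take the shortest final group of links with total length $s\ge h$. Their end states lie less than $h$ before $q$. If the group has more than one link, its last step is shorter than $h$ and so is not rejected. In either case, the true values of these end states are within $\omega(h)+6\delta$ of $\bar g_q$. Lemma 2.2, applied to the sound states of the chain, gives
$$\|\bar g_q\|^2\le\|\bar g_u\|^2+2\big(\omega(h)+6\delta+b/K\big)^2.$$
Now use (6) and $\kappa_0\le1/K$. $\square$

**Proof of Lemma 3.3.** *Two separated sound states.* Let $v^*$ be the last state of the failed attempt, so $d(g_{v^*},g_v)>a_j$. Let $q$ be the last sound state on the chain from $u$ through $v$ to $v^*$. If the last step of this chain is rejected, it has length $\ell_j>\kappa\ell_j$. It is then sound, and $q=v^*$. Otherwise $q$ lies at most $2\kappa\ell_j$ before $v^*$. Since $\omega(2\kappa\ell_j)\le a_j/6$, Lemma 3.1 gives
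$$d_*:=d(g_q,g_u)\ge a_j/2.$$

Put $\Delta=\|g_q-g_u\|$ and $b=\Delta+4a_j$, so $b\le9d_*$. The chain from $u$ to $q$ has length $t\le3\ell_j$, and its steps have length at most $\ell_j$. All its values except possibly $g_q$ are within $2a_j$ of $g_v$, so any two differ by at most $b$. By (7), its link errors sum to $E\le15\kappa b\ell_j\le b\ell_{j-3}$. Lemma 3.2 yields
$$\Theta:=\|g_q\|^2-\|g_u\|^2\le CK^{-2\gamma}b^2. \tag{8}$$

*The repair is nearly a proximal step from both.* The link from $u$ to $v'$ has length $s\in[\ell_{j+1},2\ell_{j+1}]$ and no rejected step. Its values differ by at most $\omega(s)\le16K^{2\gamma}a_j$. Hence (7) gives
$$\|x_{v'}+s\bar g_{v'}-x_u\|\le3\omega(s)\kappa(s+\ell_j)\le a_j\ell_j.$$
Summing over the links from $u$ to $q$, we also have
$$\|x_q+t\bar g_{v'}-x_u\|\le E+t\big(\omega(s)+b+6\delta\big)\le CK^{2\gamma}b\ell_j.$$
It follows that $\|x_{v'}+(s-t)\bar g_{v'}-x_q\|\le CK^{2\gamma}b\ell_j$, where $s-t\ge K\ell_j/2$. Since $K^{2\gamma-1}\le K^{-\gamma}$, Lemma 2.1 gives
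$$\|\bar g_{v'}\|^2\le\|\bar g_z\|^2-\tfrac12\|\bar g_{v'}-\bar g_z\|^2+CK^{-2\gamma}b^2,\qquad z\in\{u,q\}.$$

Average these two inequalities, and use
$$\|\bar g_{v'}-\bar g_u\|^2+\|\bar g_{v'}-\bar g_q\|^2\ge\tfrac12\|\bar g_u-\bar g_q\|^2.$$
Passing to reported values by (6) and $3\delta\le\kappa_0b$, we obtain
$$\|g_{v'}\|^2\le\|g_u\|^2+\Theta/2-\Delta^2/8+CK^{-2\gamma}b^2.$$
By (8), $\Theta/2\le-|\Theta|/2+CK^{-2\gamma}b^2$. Recall that $d_*^2=\max\{\Delta^2,|\Theta|\}$ and $b\le9d_*$. For large $K$, the right side is therefore at most $\|g_u\|^2-d_*^2/10$, which proves the claim. $\square$

**Proof of Proposition 3.4.** Write $l(P)$ for the level of the attempt whose maximal path is $P$. Steps on $P$ have length at most $\ell_{l(P)}$. Each maximal path other than the top one corresponds to one repair, of length $K\ell_{l(P)}$. Consequently,
$$\sum_P\ell_{l(P)}=\ell_m+X/K,\qquad \sum_P\operatorname{length}(P)\le9\lambda+X. \tag{9}$$

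*Irregular repairs.* Unsound repairs have total length at most $Z$. On each maximal path, at most one step is rejected, and at most one ends at the path's first sound state. Such repairs have total length at most $2(\ell_m+X/K)$.

Any other irregular repair of level $j$ has unsound steps of total length above $\kappa\ell_j$ in one of two places: immediately before it on its path, or on the path of the attempt it replaces. Each unsound step is used at most once in each role. Thus
$$X_{\rm irr}\le2(\ell_m+X/K)+3KZ/\kappa. \tag{10}$$

*Regular repairs of one level on one path.* Fix $P$ and $0\le j<l:=l(P)$. Consider a link of $P$ with no rejected step. Let $r$ be its length, $f$ the length of its unsound steps, and $r'$ the length of its last step. Put
$$\theta=\kappa(r')+2f/r\le3,\qquad \chi=r/\ell_j.$$
By (7) with $b=\omega(r)$, its error is at most
$$3\omega(r)r\theta=24K^{3+\gamma}\,\theta\chi^{1+\gamma}\,a_j\ell_{j-3}.$$
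Call the link *light* if $\theta\chi^{1+\gamma}\le K^{-5}$, and *heavy* otherwise. A light link has error at most $a_j\ell_{j-3}/2$. A heavy link has $\chi\ge K^{-6}$.

Suppose that $P$ contains $\nu\ge1$ regular repairs of level $j$. They end $\nu$ distinct links, each of which lowers $\|g\|^2$ by at least $a_j^2/40$. From the stretches between these links, remove the heavy links. Cut what remains greedily into pieces of total error at most $a_j\ell_{j-3}$. Every piece except the last of its stretch has more than half this error. The number of pieces is therefore at most
$$\nu+\#\{\text{heavy links}\}+48K^{3+\gamma}\sum_{\rm light}\theta\chi^{1+\gamma}.$$

For large $K$, Lemma 3.2 with $b=a_j$ shows that each piece raises $\|g\|^2$ by at most $a_j^2/80$. By Lemma 3.1, a heavy link raises it by at most $\omega(r)^2=64K^{2\gamma}\chi^{2\gamma}a_j^2$. The net change from the start of the first of the $\nu$ links to the end of the last is at least $-16a_l^2$, again by Lemma 3.1. Adding the changes gives
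$$\nu\le CK^{2\gamma(l-j)}+C_K\Big(\sum_{\rm light}\theta\chi^{1+\gamma}+\sum_{\rm heavy}\chi^{2\gamma}\Big). \tag{11}$$

*Summation over levels.* Multiply (11) by $\ell_{j+1}$ and sum over $j<l$. The first term contributes at most $CK^{2\gamma}\ell_l$.

For a fixed link, $r$ and $\theta$ do not depend on $j$, while $\chi$ runs through a geometric progression of ratio $K$. The link is light exactly when $\chi\le\chi_0:=(K^5\theta)^{-1/(1+\gamma)}$. Since $\ell_{j+1}=Kr/\chi$, its contribution over all levels is at most
$$C_Kr\Big(\theta\sum_{\chi\le\chi_0}\chi^\gamma+\sum_{\chi>\chi_0}\chi^{2\gamma-1}\Big)\le C_Kr\Big(\theta^{\frac1{1+\gamma}}+\theta^{\frac{1-2\gamma}{1+\gamma}}\Big)\le C_Kr\sqrt\theta.$$
The last inequality uses $\theta\le3$ and $\gamma\le1/8$. This bound does not depend on the number of levels.

Since $r=r'+f$ and $\sqrt{2rf}\le\sqrt{\kappa_0}\,r+f/\sqrt{\kappa_0}$, we have
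$$r\sqrt\theta\le2\sqrt{\kappa_0}\,r+\sqrt\kappa\,r'\mathbf 1_{\{r'>1\}}+2f/\sqrt{\kappa_0}.$$
Sum over all links and maximal paths, use (9), and add (10):
$$X\le CK^{2\gamma}(\ell_m+X/K)+C_K\big(\sqrt{\kappa_0}\,\lambda+\sqrt\kappa\,X\big)+C_{K,\kappa_0}Z.$$
Choose $K$ with $CK^{2\gamma-1}\le1/4$, then $\kappa$ with $C_K\sqrt\kappa\le1/4$, and, after $\eta$, choose $\kappa_0$ with $C_K\sqrt{\kappa_0}\le\eta/4$. Because $\eta\lambda<K\ell_m$, we obtain $X/2\le K\ell_m/2+C_{K,\kappa_0}Z$. $\square$

**Proof of Proposition 3.5.** Since $\lambda<K\ell_m/\eta$, we can choose $\beta_0$ so that $Z\le\kappa\ell_m$ and $C'Z\le K\ell_m$. Then $X\le2K\ell_m$, and all steps of length $\ell_m$ are sound.

Let $q$ be either the last sound state on the top path or the end of the final step. Put $b=\|g_q-g_0\|+4a_m\le\|g_q\|+13\sigma$. The chain from $u_0$ to $q$ has length at most $9\lambda$. By (7), its link errors sum to
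$$E\le3b\big(9\kappa_0\lambda+\kappa(X+\ell_m)+Z\big)\le39\kappa Kb\ell_m\le b\ell_{m-3}.$$

For the first choice of $q$, Lemma 3.2 gives
$$\|g_q\|^2\le\sigma^2+CK^{-2\gamma}(\|g_q\|+13\sigma)^2,$$
so $\|g_q\|\le3\sigma/2$ for large $K$. The last state of the top path either is $q$ or follows it through nonrejected steps of total length at most $\kappa\ell_m$. Since $\omega(\kappa\ell_m)\le\sigma/2$, its value has norm at most $2\sigma$. That value is within $d$-distance $3\sigma=a_m$ of $g_0$, so the top attempt succeeds.

For the second choice of $q$, apply Lemma 2.2 with the last link as the final group. Here $\omega=0$, $s\ge\ell_m$, $\mu=1/\lambda$, and $t\ge8\lambda-Z\ge7\lambda$. Thus
$$\|g_q\|\le3\delta+(\sigma+3\delta)/8+\sqrt2\,K^{-3}(\|g_q\|+13\sigma).$$
By (5), this implies $\|g_q\|\le\sigma/2$. $\square$

### A.3 Proofs for Subsection 3.3

**Proof of Proposition 3.6.** The soundness claim follows because the last vote has size $\Lambda\ge2M$. We prove termination and the call bound by induction on $\Lambda$. Note that $12\delta\le\varepsilon$.

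*The recursive calls are admissible.* Halve is called only with $\sigma>\varepsilon/2$ and $\lambda_*<\lambda<4M$. Hence $\delta\le4c_*\sigma\lambda^{-\tau}$, which implies (5). A step of length $r\le\ell_m$ calls Solve with parameters $M',\varepsilon'$ satisfying
$$\varepsilon'(M')^{-\tau}\ge\tfrac34\kappa(r)^2\sigma(r\ell_m)^{-\gamma}\ge4\sigma\lambda^{-\tau}.$$
For $r>1$, the last inequality uses $r\ell_m\le(\eta\lambda)^2$ and $\eta^\tau\le\kappa^2/6$. For $r=1$, it uses $\ell_m\le\lambda$ and $\lambda^\gamma\ge6/\kappa_0^2$. Thus $\delta\le c_*\varepsilon'(M')^{-\tau}$.

Unit steps have $2M'\le\lambda_*$, so their rounds have one stage. Longer steps have $M'\le8\eta M/\kappa\le M/2$. The induction hypothesis applies to both.

Let $B_0$ count a round's *own faults*: those in its forward–backward iterations, in its votes, and in the last votes of its steps. The last vote of the whole execution is excluded. An unsound step of length $r$ has more than $r$ faults in its last vote. The values of $Z$ in a round therefore sum to at most $B_0$.

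*A failed round has many own faults.* Let $x_\lambda$ be the zero of $F+G_\lambda$, and put $\varrho_\lambda=\|x_\lambda-w\|$. Monotonicity and Cauchy–Schwarz give
$$(\varrho_\lambda-\varrho_{\lambda'})(\varrho_\lambda/\lambda-\varrho_{\lambda'}/\lambda')\le0,$$
so $\varrho_\lambda$ is nondecreasing in $\lambda$. Strong monotonicity gives, for every state of $F+G$,
$$\|x-x_\lambda\|\le\lambda\|\bar g+(x-w)/\lambda\|. \tag{12}$$

At $\lambda=\lambda_*$, the exact forward–backward map contracts by the factor $\vartheta=(1+\lambda^{-2})^{-1/2}$. Without faults, we have $\|y_i-x_\lambda\|\le\vartheta^i\varrho_\lambda+\delta/(1-\vartheta)$, and the last state satisfies
$$\|\bar g+(x-w)/\lambda\|\le(\lambda+1)\|y_{n_*}-y_{n_*-1}\|+\delta.$$
Choose $n_*$ large and $c_*$ small, so that the right side is at most $\varrho_\lambda/(4\lambda)+\varepsilon/4$. By (12), $\|x-w\|\ge3\varrho_\lambda/4-\lambda\varepsilon/4$. The state then passes $T(\lambda,\varepsilon)$ after a faultless vote. A round failing at this stage thus has $B_0\ge1$.

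Now let $\lambda>\lambda_*$, and suppose that $B_0\le\beta_0\lambda$. The votes of sizes $\lambda/2$ and $\lambda$ are both accurate. The stage therefore starts from a sound state passing $T(\lambda/2,\varepsilon)$. By (12), this state has $\|x-w\|\le2\varrho_\lambda+2\lambda\varepsilon$, so
$$\|g+(x-w)/\lambda\|\le2\|x-w\|/\lambda+\varepsilon\le5(\varrho_\lambda/\lambda+\varepsilon).$$
On the other hand, (12) shows that every sound state failing $T(\lambda,\varepsilon/2)$ has
$$\|g+(x-w)/\lambda\|>(\varrho_\lambda/\lambda+\varepsilon)/6.$$
Since $5/32<1/6$, Proposition 3.5 shows that at most five calls of Halve produce a sound state passing $T(\lambda,\varepsilon/2)$. The vote changes its value by at most $6\delta\le\varepsilon/2$, so the stage succeeds.

In summary, a round that fails at stage $\bar\lambda$ satisfies
$$\bar\lambda\le\max\{\lambda_*,1/\beta_0\}\,B_0. \tag{13}$$
In particular, only finitely many rounds fail.

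*Counting calls.* Let $C_0$ be the cost of the first stage. If $\Lambda=\lambda_*$, the total cost is at most $C_0(1+B)$. This covers the base case and all unit steps.

Otherwise consider a round whose last stage is $\bar\lambda$. The parameters $\lambda$ of its Halve calls sum to at most $10\bar\lambda$. By (9), each call has at most $9\lambda+X$ unit steps. By Proposition 3.4, its longer steps have total length at most $X+\ell_m\le2K\eta\lambda+C'Z$.

Set $C_1=800C_0$. Leave aside $C_2$ calls for each fault that lies inside a step but outside that step's last vote. By induction, the rest of the round costs at most
$$97C_0\bar\lambda+\frac{3C_1}\kappa\big(20K\eta\bar\lambda+C'B_0\big)\le\frac{C_1\bar\lambda}4+\frac{3C_1C'}\kappa B_0.$$
For the successful round, $\bar\lambda=\Lambda<4M$. For failed rounds, use (13). Every fault is charged either inside one step or as an own fault of one round, and never in both ways. The bound follows with
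$$C_2=\tfrac14C_1\max\{\lambda_*,1/\beta_0\}+3C_1C'/\kappa.\qquad\square$$

**Proof of Theorem 3.7.** Put $\mu=2/M$ and $\varepsilon=\delta M^\tau/c_*$. Run $\mathrm{Solve}(G+\mu(\cdot-w^0),w^0,M,\varepsilon)$. By Proposition 3.6, it returns a sound state within $(C_1+C_2)M$ calls. For the corresponding $\zeta=F(x)+n\in(F+G)(x)$, inequality (3) gives
$$\|\zeta+\mu(x-w^0)\|\le\mu\|x-w^0\|/2+2\varepsilon.$$
Since $\langle\zeta,x-w^*\rangle\ge0$, the left side is at least $\mu(\|x-w^*\|-D)\ge\mu(\|x-w^0\|-2D)$. Hence $\mu\|x-w^0\|\le4\mu D+4\varepsilon$, and $\|\zeta\|\le6\mu D+8\varepsilon$. $\square$

**Proof of Theorem 3.8.** For $N=1,2,4,\dots$, devote calls $N,\dots,2N-1$ to Theorem 3.7 with $F=R$, $G=0$, $M=N/C_\tau$ and $\delta=cN^{-p}$. Unused calls are wasted. If $M<1$ or the run does not finish, take $w^0$ as its result. Let $\widehat w^k$ be the result of the last completed epoch.

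That epoch has $N\le k<4N$. With $\beta=1/(4C_\tau)$, it contains at most $M$ faults. If $M\ge1$, Theorem 3.7 applies, since we may extend the epoch's answers by exact ones. If $M<1$, then $\|R(w^0)\|\le D\le4C_\tau D/k$. $\square$

### A.4 Proof for Section 4

**Proof of Proposition 4.1.** Take $w^0=0$.

(i) Put $n=k+1$ and $a=D/\sqrt n$. For orthonormal $v_1,\dots,v_n$, define
$$Sx=av_1+\sum_{i<n}\langle x,v_i\rangle v_{i+1}.$$
This map is nonexpansive, so $(I+S)/2$ is a resolvent. Its fixed point $a\sum_iv_i$ has norm $D$. Treat $\widehat w$ as query $n$, and choose $v_i$ orthogonal to the first $i$ queries and the earlier vectors. The choice is consistent, because answer $i$ then involves only $v_1,\dots,v_i$. We obtain $\langle S\widehat w-\widehat w,\sum_iv_i\rangle=a$, so $\|R(\widehat w)\|\ge D/(2n)$.

(ii) Let $\|v\|=\min\{D,ck^{-p}\}$. The answer $0$ satisfies (2) for both constant resolvents $v$ and $-v$. One of the residuals $\|\widehat w\mp v\|$ is at least $\|v\|$.

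(iii) Let $\|v\|=D$. Answer $v$ on the first $\lfloor k/2\rfloor$ calls and $-v$ on the others, and argue as in (ii). $\square$

### A.5 Proofs for Section 5

**Proof of Corollary 5.1.** Let $A$ be the subdifferential of the negative dual function. We use the estimate of Rockafellar (1976a):
$$\|[y+h(\widetilde x)]_+-J_A(y)\|^2\le2\big(L(\widetilde x,y)-\inf_{\mathcal X}L(\cdot,y)\big).$$
Theorem 3.7, with $\delta=cM^{-p}$ and $\tau=\min\{p-1,1/4\}$, gives $y$ with $\|y\|=\mathcal O(1)$ and $\|R(y)\|=\mathcal O(1/M)$. Solve the subproblem at $y$ another $M+1$ times, and let $\widehat x$ have the smallest value of $L(\cdot,y)$. Its gap is at most $\delta^2/2$. Hence $\widehat y=[y+h(\widehat x)]_+$ satisfies $\|\widehat y-y\|=\mathcal O(1/M)$.

The primal recovery follows Anonymous (2026). The inequality $h(\widehat x)\le\widehat y-y$ bounds the constraint violation. The saddle-point property and $L(x^*,y)\le f_0(x^*)$ give
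$$-\|y^*\|\,\|[h(\widehat x)]_+\|\le f_0(\widehat x)-f_0(x^*)\le\tfrac12\big(\delta^2+\|y\|^2-\|\widehat y\|^2\big).$$
Both outer expressions are $\mathcal O(1/M)$ in absolute value. $\square$

**Proof of Corollary 5.3.** Replace each call by a vote of size $s$. By the Azuma–Hoeffding inequality, its error exceeds $3\delta$ with conditional probability at most $\exp(-2(\pi-\frac12)^2(2s+1))$. Choose $s$ so that this is at most $1/(2C_\tau)$.

Among $n=\lfloor N/(2s+1)\rfloor$ votes, more than $n/C_\tau$ fail with probability at most $\exp(-n/(2C_\tau^2))$, by the same inequality. Apply Theorem 3.7 with tolerance $3\delta$ and $M=n/C_\tau$, returning $w^0$ if $M<1$ or the run does not finish. $\square$
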